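# WHEN CONSISTENCY FORCES THE KRAFT INEQUALITY: MODEL SELECTION ON FINITE ALPHABETS

Claude

*Autonomous unpublished manuscript*

A model selection criterion that is a code length can beat the true distribution of the data only by a finite random amount. We prove the converse for arbitrary criteria on a finite alphabet. If this amount is almost surely finite for every stationary source, then under all these sources the criterion dominates the code length of one stationary process, up to an almost surely finite term. Ergodic sources suffice if the amount has a prescribed moment, however weak. We further show that penalized maximum likelihood over Markov chains of all orders eventually yields to every stationary ergodic true model if and only if the penalty per parameter is at least $\frac12\log n-O(1)$. For ergodic sources with positive continuous transition probabilities the required penalty has a sharp transition. The coefficient $\frac12$ is needed if dependence on symbols more than $m$ steps back may exceed $\sqrt{(\log m)/m}$ by a factor tending to infinity, while any positive coefficient will do if the dependence is of smaller order.

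*Key words and phrases.* Minimum description length, Kraft inequality, consistency, minimal penalty, Markov order, ergodic sources.

**1. Introduction.** A model selection criterion assigns a number to the data for each class of models, and the class with the least number is chosen. The minimum description length principle demands that this number be a code length. The demand is usually taken as an axiom and then defended by showing that code lengths behave well; see Grünwald and Roos (2019). Rissanen (1986, Section 3) suspected that more is true: a criterion which does not dominate the code length of some random process must fail somewhere. He had in mind maximum likelihood, Akaike's criterion, cross-validation and improper priors. If he was right, the coding interpretation is forced on us by frequentist requirements.

What is known about order estimation suggests that he was wrong. A code length charges $\frac12\log n$ per parameter, as does the criterion of Schwarz (1978), and Csiszár and Shields (2000) proved this penalty consistent for the order of a Markov chain. But a multiple of $\log\log n$ is enough for autoregressions of bounded order, Hannan and Quinn (1979). It is also enough for Markov chains when the order is bounded by a multiple of $\log n$, van Handel (2011). These results, however, compare only the members of one nested family, whereas a criterion is meant to compare models of any kind. We put it to the simplest such test. The true distribution, with no free parameters, is added to the candidates, and we ask whether the criterion lets it win.

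Our first result is that this test characterizes code lengths. Throughout, the alphabet is finite. A criterion of any form whatever, which beats no member of a closed convex class of sources by an unbounded amount, must dominate the code length of a single member, up to an almost surely finite term. Two versions of the statement need only stationary ergodic sources. Rissanen's conjecture was informal, and we also give an example showing which natural reading of it is false.

The second result derives the penalty $\frac12\log n$ without appeal to coding or to prior distributions. For Markov chains of unrestricted order it is, to within a constant, the least penalty per parameter that passes the test for every stationary ergodic source. The third result explains why the classical theory found a smaller answer. The least coefficient of $\log n$ jumps from $0$ to $\frac12$ when the memory allowed to the source crosses the rate $\sqrt{(\log m)/m}$.

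That code lengths pass the test goes back to Ville (1939), Barron (1985) and Dawid (1992). The theorems of Ryabko (2020), which replace a predictor by a Bayes mixture, start from something that already is a random process. Here the process has to be produced. We obtain it by a minimax argument of the kind used by Levin (1976) for neutral measures and by Sandroni (2003) for forecast testing. This is combined with category arguments like those used for packing measures; compare Joyce and Preiss (1995). That an ergodic source can imitate other sources over long stretches is familiar from Shields (1993).

**2. Criteria and their overshoot.** Let $A$ be an alphabet of $a\ge2$ letters, and write $x^n=x_1,\ldots,x_n$. Logarithms are natural. A *source* is a probability measure on the infinite sequences. With the distance

$$d(P,Q)=\sum_{n\ge1}2^{-n-1}\sum_{x^n}|P(x^n)-Q(x^n)|$$

the sources form a compact convex set of diameter one, in which balls are convex. The stationary sources form a closed convex subset $\mathcal S$. The ergodic ones are a dense $G_\delta$ in $\mathcal S$, Parthasarathy (1961). We say that a property holds for a *generic* ergodic source if it holds on a dense $G_\delta$ in $\mathcal S$. The word "ergodic" will always include stationarity.

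A *criterion* is any function $L$ from the nonempty strings to $(-\infty,+\infty]$. We think of it as already minimized over the candidate models. Following Rissanen, we call it *regular* if for some source $g$

$$L(x^n)\ge-\log g(x^n)\quad\text{for all }n\text{ and }x^n.\tag{2.1}$$

This is the Kraft inequality together with compatibility between sample sizes. For a source $Q$ and an infinite sequence $x$ define the *overshoot*

$$Z_Q(x)=\sup_{n\ge1}\{-\log Q(x^n)-L(x^n)\},\tag{2.2}$$

omitting the terms in which $L$ is infinite.

This quantity has two uses. First, (2.1) says that $Z_g\le0$, so $Z_g$ measures the violation of regularity. Second, suppose that the data $X$ come from $P$. Likelihood criteria give a model without free parameters the value $-\log P(X^n)$, and $Z_P$ is the largest margin by which the other candidates ever beat it. We call $L$ *consistent against* $P$ if

$$L(X^n)+\log P(X^n)\to+\infty\qquad P\text{-almost surely}.\tag{2.3}$$

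Then $P$, added to the candidates at any fixed cost, is eventually always selected. The requirement $Z_P<\infty$ is much weaker. When it fails, the true model is rejected infinitely often, no matter how large a fixed bonus it is given.

Ville's inequality states that for any two sources

$$P\Big\{\sup_n\,g(X^n)/P(X^n)>e^t\Big\}\le e^{-t}.\tag{2.4}$$

It follows that, $P$-almost surely,

$$Z_P\le Z_g+W,\qquad\text{where } P\{W>t\}\le e^{-t}.\tag{2.5}$$

Thus a regular criterion has a finite overshoot for every source.

**3. Necessity of the code length.** We now reverse this implication. Nothing is assumed about the form of the criterion or about the models behind it.

THEOREM 1. *Let $\mathcal K$ be a nonempty closed convex set of sources on a finite alphabet. For any criterion the following are equivalent.*

(i) *For every $P\in\mathcal K$, $Z_P<\infty$ $P$-almost surely.*

(ii) *There is one $g\in\mathcal K$ such that, for every $P\in\mathcal K$, $Z_g<\infty$ $P$-almost surely.*

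The proof is given in Appendix A.

DISCUSSION. If $\mathcal K$ consists of all sources, it contains the point masses. Then (ii) says that (2.1) holds along every infinite sequence, up to a constant depending on the sequence. If $\mathcal K$ consists of all mixtures of a compact family, then $g$ is the marginal distribution under a proper prior on that family. Notice that (i) demands neither a rate of convergence nor any uniformity in $P$.

One may object that a convex class contains mixtures, which a frequentist need not accept as true distributions. The next theorem dispenses with them. A *gauge* is a continuous, concave, increasing and unbounded function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. We put $\psi=0$ at negative arguments and $\psi(\infty)=\infty$.

THEOREM 2. *Let $L$ be any criterion on a finite alphabet.*

(a) *The overshoot $Z_P$ is $P$-almost surely finite for a generic ergodic $P$ if and only if there is a stationary $g$ such that $Z_g$ is $P$-almost surely finite for a generic ergodic $P$.*

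(b) *Let $\psi$ be a gauge. Then $E_P\psi(Z_P)<\infty$ for every ergodic $P$ if and only if there is a stationary $g$ such that*

$$\sup_{P\in\mathcal S}E_P\,\psi(Z_g)<\infty.\tag{3.1}$$

*If there is no such $g$, then $E_P\psi(Z_P)=\infty$ for a generic ergodic $P$.*

The proof is given in Appendix A.

DISCUSSION. Suppose that for some function $r(t)\to0$ every ergodic source satisfies $P\{Z_P>t\}=O(r(t))$, with a constant that may depend on the source. However slowly $r$ decreases, there is a gauge that gives the moment condition in (b). Let $c>0$ be a bound for (3.1). The criterion $\max\{L+t,-\log g\}$ is regular. Under every stationary source it agrees with $L+t$ at all sample sizes, except on an event of probability at most $c/\psi(t)$. So either a criterion is a code length in this sense, or no rate relates the margin by which it rejects a model to the probability that a true ergodic model is so rejected.

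EXAMPLE 1. Suppose that $L(x^n)$ is unchanged by cyclic rotation of $x^n$ and satisfies the condition in (b). Choose $t$ with $\psi(t)\ge2c$. Apply (3.1) to the stationary source that repeats $x^n$ periodically with a random phase. It shows that at least half of the $n$ rotations of $x^n$ have $g$-probability at least $e^{-t-L(x^n)}$. Hence $e^{-L(x^n)}$ is at most $2e^t$ times the average of $g$ over the rotations, and summation gives

$$\sum_{x^n}e^{-L(x^n)}\le2e^t\quad\text{for all }n.\tag{3.2}$$

This is the Kraft inequality itself, up to a constant.

In particular, take $L=-\log\sup_\theta P_\theta(x^n)+C_n$ for any family of memoryless sources. Then necessarily

$$C_n\ge\log\sum_{x^n}\sup_\theta P_\theta(x^n)-O(1).$$

The first term on the right is the parametric complexity of Shtarkov (1987) and Rissanen (1996).

EXAMPLE 2. In (a) one cannot replace "a generic" by "every." Take the family of all memoryless sources, with $C_n=2(a-1)\log\log(n+2)$. The criterion is consistent against every memoryless source, by the law of the iterated logarithm. It is consistent against every other ergodic source, because the entropy rate of such a source is less than its marginal entropy.

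Yet no $g$ has $Z_g<\infty$ almost surely under all memoryless sources. Otherwise, by (2.5), their mixture under the Jeffreys prior would have a finite overshoot, although its code length exceeds the minimized negative log likelihood by $\frac12(a-1)\log n+O(1)$. Thus almost sure consistency against ergodic sources does not by itself force regularity. By Example 1, however, this criterion admits no rate $r(t)$.

**4. The penalty per parameter.** The criterion in Example 2 escapes inconsistency because its family is too small to compete with most sources. We now consider the standard family that approximates every stationary source.

A Markov parameter of order $k\ge0$ is an array $\theta=(\theta(b|s))$ of transition probabilities, with contexts $s\in A^k$ and letters $b\in A$. Omitting one letter leaves $D_k=(a-1)a^k$ free coordinates. For a string $z$ let $N_z(s,b)$ count the occurrences of $sb$ in $z$, and put

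$$N_z(s)=\sum_bN_z(s,b),\qquad p_\theta(z)=\prod_{s,b}\theta(b|s)^{N_z(s,b)},\qquad \hat p_k(z)=\max_\theta p_\theta(z).$$

For any sequence $c_n\ge0$ consider

$$L(x^n)=\min_{k\ge0}\{-\log\hat p_k(x^n)+D_kc_n\}.\tag{4.1}$$

Akaike's criterion has $c_n=1$, that of Hannan and Quinn has $c_n$ proportional to $\log\log n$, and that of Schwarz and Rissanen has $c_n=\frac12\log n$.

By a *kernel* we mean a strictly positive conditional probability $h(b|u)$ of the next letter which is continuous in the infinite past $u$. A source *has the kernel* $h$ if it is stationary and its two-sided extension has these conditional probabilities.

THEOREM 3. *For the criterion* (4.1) *the following are equivalent.*

(i) $\liminf_n\,(c_n-\frac12\log n)>-\infty$.

(ii) *$L$ is regular after the addition of a constant.*

(iii) *$L$ is consistent against every ergodic source.*

*If they fail, there are an ergodic source $P$ with a kernel and nonrandom sample sizes $n_j\to\infty$ such that*

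$$L(X^{n_j})+\log P(X^{n_j})\to-\infty\qquad P\text{-almost surely}.\tag{4.2}$$

The source is constructed in Appendix B, and the proof is completed in Appendix C.

DISCUSSION. For these criteria Rissanen's conjecture holds without qualification: consistency and regularity are the same condition. Even the penalty $\frac12\log n-\log\log\log n$ is too small. The failure is not confined to almost sure convergence, for along the sizes $n_j$ the probability of rejecting the true model tends to one.

EXAMPLE 3. Let each transition be predicted from all the others by Laplace's rule. The resulting cross-validation score of order $k$ is

$$-\sum_{s,b}N_x(s,b)\log\frac{N_x(s,b)}{N_x(s)+a-1}\le-\log\hat p_k(x)+D_k.$$

Its minimum over $k$ is at most (4.1) with $c_n=1$. Hence cross-validation, too, satisfies (4.2) for some ergodic source with a kernel.

**5. Memory of the source.** It remains to find how much memory a source needs in order to expose a penalty that is too small. Define the *variations* of a kernel by

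$$v_m=v_m(h)=\sup|h(b|u)-h(b|u')|,\qquad m\ge0,$$

where the supremum is over all letters and all pasts that agree in their last $m$ symbols. The variations tend to zero, and for a Markov chain they vanish eventually.

THEOREM 4. *Let $L$ be the criterion* (4.1).

(a) *Suppose that $\liminf c_n/\log n<\frac12$. For every positive sequence $\omega_m\to\infty$ there is an ergodic source satisfying* (4.2) *whose kernel has $v_m\le\omega_m\sqrt{(\log m)/m}$ for all $m\ge2$.*

(b) *Suppose that $\liminf c_n/\log n>0$. Then $L$ is consistent against every ergodic source having a kernel with $v_m=o\big(\sqrt{(\log m)/m}\big)$.*

(c) *Suppose that $P$ has a kernel with $\sum v_m^2<\infty$. Then there is a constant $C$ such that almost surely, for all large $n$ and all $k$,*

$$\log\frac{\hat p_k(X^n)}{P(X^n)}\le D_k(11\log\log n+C).\tag{5.1}$$

*In particular, $L$ is consistent against $P$ if $c_n\ge12\log\log n$ for large $n$.*

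Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C.

DISCUSSION. Consider the ergodic sources whose kernels have variations $O(m^{-\gamma})$, for a given $\gamma>0$. If $\gamma>\frac12$, a penalty of the Hannan–Quinn type suffices. If $\gamma<\frac12$, no coefficient of $\log n$ smaller than $\frac12$ does. Parts (a) and (b) locate the jump more precisely. We have not determined the least coefficient when the variations are exactly of order $\sqrt{(\log m)/m}$, and we do not claim that the constants in (c) are the best.

The exponent $\frac12$ is known from another problem. Square summable variations imply that a kernel has only one stationary source, Johansson and Öberg (2003), while summability of a higher power does not, Berger, Hoffman and Sidoravicius (2018). Our construction shares with the latter work the idea of a kernel that reads a persistent bias from its own past. Our kernels, however, have only one stationary source.

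EXAMPLE 4. Let $P$ be a Markov chain of order exactly $k_0$, with positive transition probabilities, and let $23\log\log n\le c_n=o(n)$ for large $n$. We have $\hat p_{k_0}(X^n)\ge P(X^n)$, and $D_k-D_{k_0}\ge D_k/2$ for $k>k_0$. Hence (5.1) eventually excludes all orders above $k_0$ in (4.1), and the ergodic theorem excludes those below. For these chains an iterated logarithm penalty therefore gives a strongly consistent order estimate, without the bound on the order imposed by van Handel (2011).

## APPENDIX A

We use the minimax inequality of Fan (1972). Let $\mathcal C$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\phi$ be a real function on $\mathcal C\times\mathcal C$, concave in its first argument and lower semicontinuous in its second. Then some $Q\in\mathcal C$ satisfies $\sup_P\phi(P,Q)\le\sup_P\phi(P,P)$.

Let $\psi$ be either a gauge or the indicator of $(t,\infty]$, and put

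$$\Phi(P,Q)=E_P\,\psi(Z_Q).$$

This is affine in $P$. It is also jointly lower semicontinuous. Indeed, let $Z_Q^N$ denote (2.2) restricted to $n\le N$. Then $\Phi$ is the increasing limit of the lower semicontinuous functions $\sum_{x^N}P(x^N)\min\{N,\psi(Z_Q^N(x^N))\}$.

LEMMA 1. *Let $\mathcal C$ be a nonempty compact convex set of sources, $P_0$ a source, and $0<\delta\le1$. Write $P_\delta=(1-\delta)P_0+\delta P$. If $\Phi(P,P_\delta)\le c$ for all $P\in\mathcal C$, then some $Q\in\mathcal C$ satisfies $\Phi(P,Q_\delta)\le c$ for all $P\in\mathcal C$.*

PROOF. Apply Fan's inequality to $\min\{c+1,\Phi(P,Q_\delta)\}$. □

We also note that if $g=\sum w_ig_i$ is a countable mixture with positive weights, then

$$Z_g\le Z_{g_i}+\log(1/w_i)\quad\text{for every }i.\tag{A.1}$$

PROOF OF THEOREM 1. By (2.5), (ii) implies (i). Assume (i), and fix $\varepsilon\in(0,1)$. Call a subset of $\mathcal K$ *covered* if some $g\in\mathcal K$ satisfies $P\{Z_g=\infty\}\le\varepsilon$ for all $P$ in the subset. Since $\mathcal K$ is closed under countable mixtures, (A.1) shows that a countable union of covered sets is covered. It suffices to prove that $\mathcal K$ is covered, for we may then mix the sources obtained for $\varepsilon=\frac12,\frac13,\ldots$.

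The union of all covered open subsets of $\mathcal K$ is covered, because the topology has a countable base. Let $H$ be its complement, and suppose that $H$ is not empty. Then $H$ is compact, and no nonempty relatively open subset of $H$ is covered. For if $V$ is open and $V\cap H$ is covered, then $V$ is covered and so misses $H$.

For a prior $\pi$ on $H$ let $M_\pi=\int P\,\pi(dP)\in\mathcal K$. The priors form a compact metrizable space in the weak topology, and $\pi\mapsto M_\pi$ is affine and continuous. Therefore the sets

$$O_t=\{\pi:\ M_\pi\{Z_{M_\pi}>t\}>\varepsilon\},\qquad t=1,2,\ldots,$$

are open. We claim that they are dense.

A nonempty open set of priors contains a finitely supported prior, say with weights $w_i$ at the points $P_i$. If $U_i$ are small enough closed balls of $H$ about these points, it contains every prior $\sum w_i\pi_i$ with $\pi_i$ supported in $U_i$. The corresponding mixtures form a compact convex set $\mathcal C\subset\mathcal K$.

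Suppose that none of these priors lies in $O_t$. Lemma 1, with $\delta=1$, then gives $g\in\mathcal C$ such that $M\{Z_g>t\}\le\varepsilon$ for all $M\in\mathcal C$. Since $U_i$ is not covered, it contains a source $P_i'$ with $P_i'\{Z_g=\infty\}>\varepsilon$. Taking $M=\sum w_iP_i'$ gives a contradiction, which proves the claim.

By Baire's theorem some $\pi$ belongs to all the $O_t$. Then $M_\pi\{Z_{M_\pi}=\infty\}\ge\varepsilon$, contrary to (i). □

PROOF OF THEOREM 2. In both parts the existence of $g$ is sufficient by (2.5); in (b) we use the subadditivity of $\psi$.

For the converse in (a), fix $\varepsilon>0$. The sets

$$F_t=\{P\in\mathcal S:\ P\{Z_P>t\}\le\varepsilon\},\qquad t=1,2,\ldots,$$

are closed, and their union contains a dense $G_\delta$. Their boundaries are nowhere dense, so the union $V_\varepsilon$ of their interiors is dense in $\mathcal S$. Cover $V_\varepsilon$ by countably many closed balls of $\mathcal S$, each contained in some $F_t$. For each ball Lemma 1 gives a stationary $g'$ with $P\{Z_{g'}=\infty\}\le\varepsilon$ throughout the ball. Let $g$ be a mixture of all the sources so obtained for $\varepsilon=1/i$, $i\ge2$. By (A.1), $Z_g$ is $P$-almost surely finite for every $P$ in $\bigcap_iV_{1/i}$, a dense $G_\delta$.

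For (b), the sets $\{P\in\mathcal S:\Phi(P,P)\le c\}$, $c=1,2,\ldots$, are closed. If all have empty interior, then $\Phi(P,P)=\infty$ for a generic ergodic source. Otherwise one of them contains a closed ball of $\mathcal S$, with center $P_0$ and radius $\delta\in(0,1]$. This ball contains $P_\delta$ for every stationary $P$. Hence

$$\delta\,\Phi(P,P_\delta)\le\Phi(P_\delta,P_\delta)\le c\qquad\text{for all }P\in\mathcal S.$$

Lemma 1, with $\mathcal C=\mathcal S$, gives (3.1) with $g=Q_\delta$. □

## APPENDIX B

Here we construct the sources of Theorem 3 and Theorem 4(a). The idea is as follows. A mixture over a small cube of Markov parameters costs about $\frac12\log n$ per parameter, so the criterion beats it. Up to any given sample size this mixture coincides with an ergodic Markov chain of much higher order. We then mix over a much smaller cube about the new chain, and so on. For Theorem 4(a) the chains in each mixture are first modified to keep the variations small.

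We begin with an estimate for counts. Let a source have a kernel $h\ge\eta$. Let $k\ge1$, $m\ge2k$, $0<r\le1$, and put $\kappa=\eta^k/(16k)$. Call a window of $m$ consecutive symbols *$r$-typical* if both of the following hold.

1. Every context $s\in A^k$ has $N(s)\ge\kappa m$ in the window.
2. Every frequency $N(s,b)/N(s)$ is within $r$ of the average of $h(b|\text{past})$ over those occurrences of $s$.

For each fixed window,

$$\Pr\{\text{the window is not }r\text{-typical}\}\le3a^{k+1}\exp(-\kappa^2r^2m/2).\tag{B.1}$$

Indeed, the first $m-1$ symbols contain at least $m/(2k)$ disjoint blocks of length $k$, each equal to $s$ with conditional probability at least $\eta^k$. Chernoff's bound gives $\Pr\{N(s)<\kappa m\}\le e^{-\kappa m}$. Further, $N(s,b)$ minus the sum of the conditional probabilities is a sum of at most $m$ martingale differences bounded by one. By Azuma's inequality it exceeds $\kappa rm$ in absolute value with probability at most $2\exp(-\kappa^2r^2m/2)$.

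We treat two cases together.

In *Case I*, condition (i) of Theorem 3 fails, and $\|\cdot\|$ is the supremum norm.

In *Case II*, $\liminf c_n/\log n<\frac12$, and for a difference $f$ of kernels we put

$$\|f\|=\sup|f|+\sup_{m\ge2}\frac{v_m(f)}{\omega_m\sqrt{(\log m)/m}}.$$

LEMMA 2. *In either case, let $h$ be a Markov kernel, and let $\varepsilon>0$ and $t>0$. There are an integer $N>t$ and a Markov kernel $h'$ with $\|h'-h\|<\varepsilon$ whose stationary source $P'$ satisfies*

$$P'\{-\log P'(X^N)-L(X^N)>t\}>1-\varepsilon.$$

PROOF. Regard $h$ as a parameter $\theta_0$ of some order $k\ge1$, with all entries at least $2\eta$. Write $|\cdot|$ for the maximum norm in the free coordinates. Let $U$ be the cube $|\theta-\theta_0|\le\delta$, where $a\delta\le\eta$, and let $\mu$ be the uniform distribution on $U$. All entries of the parameters in $U$ are at least $\eta$. Constants $C$ in this proof depend only on $a$, $k$ and $\eta$.

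Suppose that every context occurs at least $\kappa N$ times in $x=x^N$, and let $\hat\theta$ be the maximum likelihood parameter. Pinsker's inequality gives $p_\theta(x)\le\hat p_k(x)\exp(-\kappa N\|\theta-\hat\theta\|_2^2/2)$. Integrating, we get

$$\int p_\theta(x)\,\mu(d\theta)\le C\,\hat p_k(x)\,(\delta\sqrt N)^{-D_k}.\tag{B.2}$$

In each case we define a stationary source $M$ that gives every string positive probability, and we take $h'(b|u)=M(b\,|\text{ last }N\text{ symbols of }u)$. The unique stationary source $P'$ of this Markov kernel agrees with $M$ on strings of length $N$.

*Case I.* Fix $\delta$ with $a\delta<\varepsilon$, and let $M$ be the $\mu$-mixture of the stationary chains with parameters $\theta$. For $N\ge k$ the kernel $h'$ is, at each past, an average of these parameters. Hence $\|h'-h\|\le a\delta$.

Since $M(x)\le\int p_\theta(x)\mu(d\theta)$, it follows from (B.1) and (B.2) that, with $M$-probability tending to one,

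$$-\log M(X^N)-L(X^N)\ge D_k\big(\tfrac12\log N+\log\delta-c_N\big)-C.\tag{B.3}$$

The right side is unbounded above, which proves the lemma in this case.

*Case II.* Choose $\beta\in(0,\frac14)$ such that $c_N\le(\frac12-2\beta)\log N$ for infinitely many $N$, and let $N\to\infty$ through these values. Put

$$\delta=N^{-\beta},\qquad m_0=\lceil N^\beta\rceil,\qquad r_m=\Gamma\sqrt{(\log m)/m},\qquad\Gamma^2=32/(\beta\kappa^2).$$

For a past $u$ and $m_0\le m\le N$, take the empirical transition frequencies in the last $m$ symbols, using $\theta_0$ for absent contexts. Project them coordinatewise onto $U$, and call the result $\hat\theta_m(u)$. Let $\Pi_m^u$ be the coordinatewise projection onto the cube with center $\hat\theta_m(u)$ and radius $r_m$. It maps $U$ into $U$ and does not increase distances. Define

$$S_\theta(u)=\Pi^u_{m_0}\circ\Pi^u_{m_0+1}\circ\cdots\circ\Pi^u_N(\theta),\qquad\theta\in U.$$

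Let $h_\theta(\cdot|u)$ be the row of $S_\theta(u)$ indexed by the last $k$ symbols of $u$. This is a Markov kernel of order $N$, bounded below by $\eta$ and continuous in $\theta$. Let $P^\theta$ be its stationary source, and put $M=\int P^\theta\mu(d\theta)$.

We first bound the norm. At each past, $h'$ is an average of the $h_\theta$, so $\sup|h'-h|\le a\delta$. Suppose that $u$ and $u'$ agree in their last $m$ symbols, where $m_0\le m\le N$. They then have the same projections $\Pi_{m_0},\ldots,\Pi_m$, and hence $|S_\theta(u)-S_{\theta'}(u')|\le2r_m$ for *all* $\theta,\theta'\in U$. Consequently

$$v_m(h'-h)\le\begin{cases}2a\delta,&m<m_0,\\ 2ar_m,&m_0\le m\le N,\\ 0,&m>N.\end{cases}$$

Since $\delta\sqrt{m_0}\to0$ and $\omega_m\to\infty$, we obtain $\|h'-h\|\to0$.

Next we show that the projections rarely act. Fix $\theta$, and let the two-sided process have law $P^\theta$. Let $u_i$ be the past before time $i$, and put

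$$e_i=|S_\theta(u_i)-\theta|,\qquad\bar e_i=\max_{i-N\le l<i}e_l.$$

If a real number $y$ is projected onto an interval $I$, the distance of its image from any point $z$ is at most the larger of $|y-z|$ and the distance from $z$ to $I$. Applying this in each coordinate gives

$$e_i\le\max_{m_0\le m\le N}\big(|\hat\theta_m(u_i)-\theta|-r_m\big)_+.\tag{B.4}$$

Let $G$ be the event that the last $m$ symbols of $u_i$ are $(r_m/2)$-typical for all $-N^2<i\le N$ and all $m_0\le m\le N$. By (B.1) and the choice of $\Gamma$, each of these $O(N^3)$ conditions fails with probability $O(N^{-4})$. So $P^\theta(G)\to1$ uniformly in $\theta$.

On $G$ we have $|\hat\theta_m(u_i)-\theta|\le\bar e_i+r_m/2$. For large $N$ we have $r_m/2\ge1/N$, and (B.4) yields

$$e_i\le(\bar e_i-1/N)_+,\qquad-N^2<i\le N.$$

Thus $\bar e_i$ is nonincreasing in this range, and in every $N$ steps it falls by at least $1/N$ or reaches zero. It starts at most at $2\delta\le1$. Hence $\bar e_1=0$ and $e_1=\cdots=e_N=0$ on $G$.

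Finally, put

$$\nu(x)=\int P^\theta\{X^N=x,\ e_1=\cdots=e_N=0\}\,\mu(d\theta).$$

Conditioning on the past before time 1 shows that $\nu(x)\le\int p_\theta(x)\mu(d\theta)$. Also $\nu\le M$, and the total mass of $\nu$ tends to one. The strings with $M(x)>2\nu(x)$ have $M$-probability at most $2\sum_x(M(x)-\nu(x))$, which tends to zero. Therefore (B.1) and (B.2) again give (B.3) with probability tending to one. Its right side is now at least $\beta\log N-C$. □

PROOF OF (4.2) AND OF THEOREM 4(a). Start with the uniform kernel $h_0$, with $\varepsilon_0=1/(2a)$ and $n_0=0$. At stage $j$ use Lemma 2 to choose $n_j>n_{j-1}$ and a Markov kernel $h_j$ with $\|h_j-h_{j-1}\|<\varepsilon_{j-1}/2$, whose source $P_j$ belongs to

$$O_j=\big\{P:\ P\{-\log P(X^{n_j})-L(X^{n_j})>j\}>1-2^{-j}\big\}.$$

This set is open. Choose $\varepsilon_j\le\varepsilon_{j-1}/2$ so small that every source with a kernel uniformly within $\varepsilon_j$ of $h_j$ lies in $O_j$ and within distance $2^{-j}$ of $P_j$. This is possible by compactness: as $\varepsilon_j\to0$, any limit point of such sources has the kernel $h_j$ and so equals $P_j$.

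The $h_j$ converge to a continuous $h\ge1/(2a)$, with $\|h-h_j\|\le\varepsilon_j$ for all $j\ge0$. In Case II the bound for $j=0$ gives the required variations. Any limit point $P$ of the $P_j$ has the kernel $h$. Every source with this kernel is within $2^{-j}$ of $P_j$ for all $j$, so $P$ is the only one. It is ergodic, since an invariant event is almost surely determined by the past, and conditioning on it preserves the kernel.

Since $P\in O_j$ for all $j$, the Borel–Cantelli lemma gives (4.2). □

## APPENDIX C

For a parameter $\theta$ of order $k$, let $Q_\theta(y)=a^{-\min(k,|y|)}p_\theta(y)$, where $|y|$ is the length of $y$. This is a source. Given a string $x$ and $0<\lambda\le1$, let $K_k(\cdot|x)$ be the mixture of the $Q_\theta$ in which the rows of $\theta$ are independent and Dirichlet distributed, with parameters $\frac12+\lambda N_x(s,b)$. This is a power prior in the sense of Ibrahim and Chen (2000). For empty $x$ we get the source $K_k$ of Krichevsky and Trofimov (1981).

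By Stirling's formula, uniformly over real $z_b\ge0$ with sum $z$,

$$\log\frac{\prod_b\Gamma(z_b+\frac12)}{\Gamma(z+\frac a2)}=\log\max_q\prod_bq_b^{z_b}-\frac{a-1}2\log(1+z)+O(1),$$

where $q$ ranges over the probability vectors. Apply this to the numerator and denominator of the Dirichlet integral in each context. For every $\theta$ with $p_\theta(x)>0$ we obtain

$$\log\frac{p_\theta(y)}{K_k(y|x)}\le\lambda\log\frac{\hat p_k(x)}{p_\theta(x)}+\frac{a-1}2\sum_s\log\Big(1+\frac{N_y(s)}{1+\lambda N_x(s)}\Big)+CD_k,\tag{C.1}$$

where $C$ depends only on $a$. For empty $x$, Jensen's inequality gives

$$\log\frac{\hat p_k(y)}{K_k(y)}\le\tfrac12D_k\log(1+|y|a^{-k})+CD_k.\tag{C.2}$$

PROOF OF THEOREM 3. If (i) fails, Appendix B gives (4.2). This excludes (iii), and by (2.5) it excludes (ii).

Assume (i), and put $g=\sum_k2^{-k-1}K_k$. By (C.2), for all $k$ and $n$,

$$-\log g(x^n)\le-\log\hat p_k(x^n)+D_kc_n+\tfrac12D_k\{\log(n^{-1}+a^{-k})+C'\},$$

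with a constant $C'$. The braces are negative once $n\ge n_0$ and $k\ge k_0$, for suitable $n_0$ and $k_0$. For $k<k_0$ the last term is bounded above, and there are only finitely many strings with $n<n_0$. Hence $L\ge-\log g-O(1)$, which is (ii).

Let $P$ be ergodic. The set of sequences whose block frequencies converge to those of $P$ has $P$-probability one. For each order it has $Q_\theta$-probability zero for all but at most one positive $\theta$, so it has $g$-probability zero. Thus $g$ and $P$ are mutually singular, and $g(X^n)/P(X^n)\to0$ $P$-almost surely. This gives (iii). □

For the rest of this appendix $P$ has a kernel $h\ge\eta$, and constants $C$ may depend on $h$. Let $P_u$ be the law of the future generated by $h$ from the past $u$. At step $i+1$ the two histories below agree in their last $i$ symbols. Summing one step at a time, we therefore get

$$\sum_{z\in A^m}\frac{P_u(z)^2}{P_{u'}(z)}\le\Lambda_m:=\exp\Big(\frac a\eta\sum_{i<m}v_i^2\Big).\tag{C.3}$$

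By convexity the same bound holds when $P_u$ and $P_{u'}$ are replaced by mixtures over pasts.

LEMMA 3. *There are numbers $\gamma_k\in(0,1]$, with $\log(1/\gamma_k)=o(k)$, such that for $k\ge1$, $s\in A^k$, and any fixed windows $x$ and $z$ of the process of lengths $m$ and $4m$,*

$$E\,\frac{N_z(s)}{1+N_x(s)}\le10k\gamma_k^{-2}.$$

*If $\sum v_i^2<\infty$, then $\gamma_k$ may be taken constant.*

PROOF. Let $\tau$ be the first time at which a copy of $s$ lying wholly in $X_1,X_2,\ldots$ is completed. We first find an integer $T$ such that

$$P_u\{\tau\le T\}\ge\gamma_k\quad\text{and}\quad P_u\{\tau\ge T\}\ge\gamma_k\qquad\text{for all }u.\tag{C.4}$$

In the square summable case let $T$ be a median of $\tau$ under $P$. By (C.3) and Schwarz's inequality, $P(F)^2\le\Lambda_\infty P_u(F)$ for both events $F$ in (C.4). So $\gamma_k=1/(4\Lambda_\infty)$ will do.

In general put $q=\max_uP_u(s)$ and $V_k=\eta^{-1}\sum_{i<k}v_i=o(k)$. Then $P_u(s)\ge qe^{-V_k}$ for every $u$. Take $T=k-1+\lceil1/(2q)\rceil$. A union bound gives $P_u\{\tau<T\}\le\frac12$. The first $T$ symbols contain at least $1/(2qk)$ disjoint blocks of length $k$, so

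$$P_u\{\tau\le T\}\ge1-\exp\big(-e^{-V_k}/(2k)\big).$$

Hence $\gamma_k=e^{-V_k}/(4k)$ will do.

Now let $r=\lceil m/T\rceil$. By (C.4), $N_x(s)$ stochastically dominates a binomial variable $Y$ with $r-1$ trials and success probability $\gamma_k$. Therefore

$$E(1+N_x(s))^{-2}\le2E\frac1{(Y+1)(Y+2)}\le\frac2{r^2\gamma_k^2}.$$

In $z$ select disjoint copies of $s$ greedily from the left. Then $N_z(s)$ is at most $k$ times the number selected. Each waiting time is at least $T$ with conditional probability at least $\gamma_k$, and fewer than $5r$ such long waits fit in $z$. So the number selected is stochastically at most a sum of $5r$ geometric variables with parameter $\gamma_k$. This gives $EN_z(s)^2\le50k^2r^2\gamma_k^{-2}$, and Schwarz's inequality completes the proof. □

The next lemma encodes each part of the sample with a prior fitted to another part. Doing so in both directions is a form of cross-validation and does not define a code. The possible gain, however, is limited by the dependence between the parts.

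LEMMA 4. *Put $\gamma_0=1$. Almost surely, for all large $n$ and all $k$ with $a^k\le n$,*

$$\log\frac{\hat p_k(X^n)}{P(X^n)}\le D_k\{11\log\log n+2\log(1/\gamma_k)+C\}+\log\Lambda_n.\tag{C.5}$$

PROOF. Let $m=2^j$, $2m\le n<4m$, $k\le j+2$ and $\lambda=1/j$. Write

$$x=X_1^m,\quad y=X_{m+1}^n,\quad y'=X_{m+1}^{2m},\quad y''=X_{2m+1}^n,\quad z=X_1^{4m}.$$

We claim that almost surely, for all large $j$, the following three bounds hold for all these $k$ and $n$:

$$\max\Big\{\frac{K_k(x)}{P(x)},\ \frac{K_k(y')}{P(y'|x)},\ \frac{K_k(y'')}{P(y''|xy')},\ \frac{K_k(y|x)}{P(y|x)}\Big\}\le j^22^k,\tag{C.6}$$

$$\frac{K_k(x|y')}{P(x)}\le j^44^k\Lambda_m,\tag{C.7}$$

$$a^{-k}\sum_s\frac{N_z(s)}{1+N_w(s)}\le j^4\gamma_k^{-2}\qquad\text{for }w=x\text{ and }w=y'.\tag{C.8}$$

By (2.4), applied conditionally, (C.6) fails for some $n$ with probability at most $4j^{-2}2^{-k}$.

The left side of (C.7) is the product of $K_k(x|y')/P(x|y')$ and $P(y'|x)/P(y')$, where $P(x|y')$ is the conditional probability of the first block given the second. These factors have means at most $1$ and $\Lambda_m$. The square root of their product therefore has mean at most $\sqrt{\Lambda_m}$, and (C.7) fails with probability at most $j^{-2}2^{-k}$.

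By Lemma 3, (C.8) fails with probability at most $20kj^{-4}$; for $k=0$ and $j\ge2$ it holds trivially. All these probabilities are summable over $j$ and $k\le j+2$, which proves the claim.

Let $\theta$ maximize $p_\theta(X^n)$. We may assume that $p_\theta(X^n)\ge P(X^n)$. Cutting a string only removes factors from $p_\theta$. Hence (C.2) and (C.6) give

$$\hat p_k(x)\,\hat p_k(y')\,\hat p_k(y'')\le e^{CD_kj}P(X^n)\le e^{CD_kj}\,p_\theta(x)\,p_\theta(y')\,p_\theta(y'').$$

Each ratio $\hat p_k/p_\theta$ is at least one. It follows that $\lambda\log(\hat p_k/p_\theta)\le CD_k$ both at $x$ and at $y'$.

Now apply (C.1) to $y$ given $x$, and to $x$ given $y'$. By (C.8) and Jensen's inequality, the middle term in each application is at most $\frac12D_k\log(1+j^5\gamma_k^{-2})$. Adding the two bounds, we get

$$\log\frac{p_\theta(x)\,p_\theta(y)}{K_k(x|y')\,K_k(y|x)}\le D_k\{5\log j+2\log(1/\gamma_k)+C\}.$$

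The numerator is at least $\hat p_k(X^n)$. By (C.6) and (C.7) the denominator is at most $j^68^k\Lambda_mP(X^n)$. Since $D_k\ge\max(1,k)$ and $\log j\le\log\log n+C$, this proves (C.5). □

For the remaining orders, those with $a^k>n$, we have simply

$$\log\frac{\hat p_k(X^n)}{P(X^n)}\le n\log(1/\eta)\le CD_k.\tag{C.9}$$

PROOF OF THEOREM 4(c). Here $1/\gamma_k$ and $\Lambda_n$ are bounded, so (C.5) and (C.9) give (5.1). If $c_n\ge12\log\log n$, then eventually $L(X^n)+\log P(X^n)\ge\log\log n-C$. □

PROOF OF THEOREM 4(b). Choose $\varepsilon\in(0,\frac14)$ with $c_n\ge4\varepsilon\log n$ for large $n$. It suffices to show that almost surely, for all large $n$ and all $k$,

$$\log\frac{\hat p_k(X^n)}{P(X^n)}\le3\varepsilon D_k\log n.\tag{C.10}$$

Put $\sigma=\varepsilon\eta/(12a)$, and choose $\alpha\in(0,\sigma/2]$ with $\alpha\log(3/\eta)\le\varepsilon/8$. We consider three ranges of $k$.

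*Large orders.* We have $\log\Lambda_n=O(\log^2n)$. For $k\ge\alpha\log n$ this is $o(D_k)$, and for $a^k\le n$ we have $\log(1/\gamma_k)=o(\log n)$. So (C.5) and (C.9) give (C.10) for all $k\ge\alpha\log n$.

*Fixed orders.* If $P$ is a Markov chain, part (c) applies. Otherwise its entropy rate is strictly less than the conditional entropy given $k$ symbols, for each $k$. By the ergodic theorem and the Shannon–McMillan–Breiman theorem, the left side of (C.10) then tends to $-\infty$ for each fixed $k$.

*Intermediate orders.* We shall prove that almost surely, for large $n$ and $1\le k<\alpha\log n$,

$$\log\frac{\hat p_k(X^n)}{P(X^n)}\le(2\varepsilon D_k+4)\log n.\tag{C.11}$$

This gives (C.10) when $\varepsilon D_k\ge4$ and leaves only finitely many fixed orders. All estimates below are uniform in this range of $k$, in which $a^k\le(3/\eta)^k\le n^{\varepsilon/8}$.

Let $\mathcal G$ consist of the parameters of order $k$ whose free coordinates are multiples of $n^{-1/2}$ and whose entries are all at least $\eta/3$. It has at most $n^{D_k}$ points. By (B.1) with $r=\eta/2$ and the Borel–Cantelli lemma, eventually all entries of the maximum likelihood parameter are at least $\eta/2$. Rounding it to $\mathcal G$ costs a Kullback–Leibler distance $O(1/n)$ in each row. Hence eventually

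$$\hat p_k(X^n)\le Ca^k\max_{\theta\in\mathcal G}Q_\theta(X^n)\le n\max_{\theta\in\mathcal G}Q_\theta(X^n).\tag{C.12}$$

Call $\theta\in\mathcal G$ *competitive* if

$$\mathcal A(\theta):=\sum_{x^n}\sqrt{Q_\theta(x^n)P(x^n)}\ge n^{-D_k-3}.$$

Put $\rho=n^{\varepsilon-1/2}$. We claim that, for large $n$, any two competitive points differ by at most $\rho\log n$ in every entry.

Granting the claim, there are at most $n^{2\varepsilon D_k}$ competitive points. By Markov's inequality, the probability that one of them has $Q_\theta(X^n)/P(X^n)\ge n^{2\varepsilon D_k+3}$ is at most $n^{-3}$. For the other points we use $P\{Q_\theta(X^n)\ge P(X^n)\}\le\mathcal A(\theta)$, and these probabilities also sum to at most $n^{-3}$. Summing over $k$ and $n$ and using (C.12), we obtain (C.11).

To prove the claim, let $k\le m\le\rho^{-2}$. For a word $w\in A^m$ let $H(w)$ be the closed convex hull of the vectors $h(\cdot|u)$, with $u$ ending in $w$. Its diameter in the maximum norm is at most $v_m$. Let $B_m(\theta)$ be the set of words $w$ for which the row of $\theta$ indexed by the last $k$ letters of $w$ is at distance more than $\rho$ from $H(w)$. Write $R_{\theta,s}$ for the law of the first $m$ symbols of the chain $\theta$ started from the context $s$.

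We first show that every competitive $\theta$ has a context $s_\theta$ with

$$R_{\theta,s_\theta}(B_m(\theta))\le n^{-\varepsilon}.\tag{C.13}$$

Put

$$J=\prod_{i=1}^n\sum_b\sqrt{Q_\theta(b|X^{i-1})P(b|X^{i-1})},\qquad Y=\sqrt{P(X^n)/Q_\theta(X^n)}.$$

Under $Q_\theta$ both $Y/J$ and $Y^2$ have mean one. Since $Y^3=(Y/J)\,Y^2J$, Hölder's inequality gives $\mathcal A(\theta)^3\le E_{Q_\theta}J$. Each factor of $J$ is at most one. It is at most $e^{-\rho^2/8}$ when the preceding $m$ symbols form a word $w\in B_m(\theta)$, because $P(\cdot|X^{i-1})\in H(w)$.

Suppose that (C.13) fails for every context. Among the positions $k+1,\ldots,n$ take at least $n/(4m)$ disjoint blocks of length $2m$. In each block count the words of $B_m(\theta)$ that start at one of its first $m$ positions. This count $I$ is at most $m$. Under $Q_\theta$ its conditional mean, given everything before the block, is at least $mn^{-\varepsilon}$. Since $m\rho^2\le1$, the conditional mean of $e^{-\rho^2I/8}$ is at most $1-\rho^2mn^{-\varepsilon}/16$. Multiplying over the blocks gives

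$$\mathcal A(\theta)^3\le\exp(-n^\varepsilon/64).$$

As $D_k\le an^{\varepsilon/8}$, this is impossible for a competitive point when $n$ is large. Thus (C.13) holds.

Now let $\theta$ and $\theta'$ be competitive. Suppose that their largest difference $\Delta$, attained in the row $s$, exceeds $\rho\log n$. Take $m=\lfloor\sigma\Delta^{-2}\log n\rfloor$, so that $k\le m\le\rho^{-2}$ for large $n$. Put $R=R_{\theta,s_\theta}$ and $R'=R_{\theta',s_{\theta'}}$. After $k$ steps the initial contexts no longer matter, and therefore

$$\sum_w\frac{R'(w)^2}{R(w)}\le(3/\eta)^k(1+3a\Delta^2/\eta)^m\le n^{\varepsilon/2}.$$

By (C.13) and Schwarz's inequality,

$$R'\big(B_m(\theta)\cup B_m(\theta')\big)\le n^{-\varepsilon/4}+n^{-\varepsilon}.$$

On the other hand, the words ending in $s$ have $R'$-probability at least $(\eta/3)^k\ge n^{-\varepsilon/8}$. So one of them belongs to neither set, and hence

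$$\Delta\le2\rho+v_m.$$

But $\rho<\Delta/\log n$. Also $m\to\infty$ and $m\le n$, so that $v_m=o\big(\sqrt{(\log n)/m}\big)=o(\Delta)$. For large $n$ this is a contradiction, which proves the claim and the theorem. □
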